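\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{An Optimal Sub-sampled Tensor Method for Non-convex Finite Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine, up to a constant factor and in high dimension, how many component gradients, Hessian-vector products or tensor-vector products are needed to find a high-order critical point of a non-convex sum of $n$ functions. For third-order criticality, with gradient tolerance $\epsilon_1\lesssim\epsilon_3^3$ and third-order tolerance $\epsilon_3$, the answer is
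\[
\Theta\Big(d^2\min\Big\{\frac{b}{\epsilon_3^{4}},\ \frac{\sqrt b}{\epsilon_1\epsilon_3}\Big\}\Big),\qquad b=\min\{n,\epsilon_3^{-2}\}.
\]
We prove the corresponding result for every order $p\ge3$. The upper bound rests on a tensor concentration inequality that reads one random slice of each sample. The lower bound holds for all randomized adaptive algorithms. It rests on the fact that a rank-one signal shared by $B$ noisy tensors cannot be located until the number of linear measurements is a constant fraction of the size of all $B$ tensors together.
\end{abstract}

\section{Introduction}

This paper concerns the finite-sum problem
\begin{equation}\label{eq:f}
\min_{x\in\R^d}\Big[f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big],
\end{equation}
where the $f_i$ are smooth and may be non-convex. Gradients and Hessians do not distinguish a degenerate saddle from a minimizer, which is one reason to use derivatives of order three or more. Lucchi and Kohler \cite{LK} proved that a third-order method keeps its deterministic iteration count when its derivatives are averaged over random batches. Their analysis leaves open how much total work is needed. They suggest two ways of reducing it: variance reduction, and tensor-vector products in the style of \cite{Pe}.

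Our main result, Theorem~\ref{th:main}, says how far these or any other ideas can go. Take $p=3$, let the Lipschitz constants and the initial gap be one, and let $\epsilon_1\lesssim\epsilon_3^3$ and $\epsilon_2\gtrsim\epsilon_3^2$. Once $d$ exceeds a polynomial in $1/\epsilon_1$, the optimal number of products is the quantity displayed in the abstract, with no logarithmic gap. This has three consequences.
\begin{itemize}
\item For large $n$ and $\epsilon_1\asymp\epsilon_3^3\asymp\epsilon$, the optimal cost is $\Theta(d^2\epsilon^{-5/3})$. Forming the third derivatives sampled in \cite{LK} takes of the order of $d^3\epsilon^{-2}$ products.
\item The cost of sampling and the cost of the dimension multiply. An algorithm cannot use a few components to decide where to look in the others.
\item The complexity is not a sum of one term per tolerance. Variance reduction saves a factor $\sqrt b$ when $\epsilon_1\asymp\epsilon_3^3$. The saving shrinks with the \emph{gradient} tolerance, and is gone when $\epsilon_1\le\epsilon_3^3/\sqrt b$.
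\end{itemize}
The proof needs two results on tensors of any order, a concentration inequality (Theorem~\ref{th:slice}) and a converse for adaptive measurements (Theorem~\ref{th:spike}).

\section{Related work}

\paragraph{High-order models.}
Iteration bounds for regularized Taylor models are developed in \cite{BGMST,CGT}. Anandkumar and Ge \cite{AG} escape third-order saddles with guarantees that depend polynomially on $d$. Sub-sampled third derivatives are analyzed in \cite{LK}.

\paragraph{Finite sums.}
Suppose that one call returns all derivatives of a component. Wu et al.\ \cite{Wu} show that finding a small gradient then costs a factor $n^{1-1/(2p)}$, which closes the gap left in \cite{EKZ}. They point out that they do not treat second-order stationarity or tensor-vector products. For second-order points, see \cite{A20,Zh}. Our estimator is recursive as in \cite{Ng,Fa}, and its batch size follows the distance traveled, as in \cite{A20,Zh}. Our hard function hides a chain of random orthogonal directions as in \cite{WS,CDHS}, with smooth gates in the spirit of \cite{A19}. Spreading a weak signal over all components is also the idea of \cite{PTJ,Wu}. The chain constructions just cited give bounds that do not grow with $d$.

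\paragraph{Tensor concentration.}
The net argument of \cite{TS,LK} shows that $O(d/\epsilon^2)$ bounded tensors of order $k$ suffice to estimate their mean in spectral norm. The results of \cite{BGJLR} lower this to $\tilde O(d^{1-1/k}/\epsilon^2)$. We use the same net, but read only as many numbers as $O(1/\epsilon^2)$ tensors contain. For $k=1$ our estimator is the Gaussian directional derivative of \cite{NS}.

\paragraph{Adaptive measurements.}
Lower bounds for finding a planted spike are proved in \cite{SER,KW}, by controlling the overlap between the queries and the spike. We borrow this viewpoint. The recent preprint \cite{OT} determines the number of vector contractions needed for a single third-order tensor whose spike is at least of order $d^{1/4}$ times the noise. It is the closest work to Theorem~\ref{th:spike}. We need constant signal strength, every order, and linear growth in the number of tensors.

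\section{Formulation}

\subsection{Notation \& Assumptions}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The \emph{slice} $A[g]$ is the tensor $A$ with the vector $g$ inserted in its first slot. The order $p\ge3$ is fixed.

\begin{assumption}\label{as}
Each $f_i$ is in $C^p(\R^d)$, and $\nabla^lf_i$ is $L_l$-Lipschitz for $l=0,\dots,p$. Moreover $f(0)-\inf f\le\Delta$.
\end{assumption}
For $p=3$ this is the smoothness assumption of \cite{LK}. It implies $\|\nabla^lf_i\|\le L_{l-1}$.

\paragraph{Oracle.}
A \emph{call of width $q$} selects $i$, $x$ and $l\le p$. It returns $\nabla^lf_i(x)$ with chosen vectors inserted in all but at most $q$ slots. Width $0$ covers function values. Width $1$ adds gradients, Hessian-vector products and tensor-vector products. A \emph{scalar query} returns any one linear functional of $(f_i(x),\dots,\nabla^pf_i(x))$, so a call amounts to at most $d^q$ scalar queries. Algorithms know the parameters, may be randomized and adaptive, and have unlimited computing power.

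\paragraph{Termination criterion.}
Given a radius $r>0$, we ask for an approximate local minimizer:
\begin{equation}\label{eq:A}
\|\nabla f(x)\|\le\epsilon_1,\qquad f(x+s)\ge f(x)-L_pr^{p+1}\quad\text{for all }\|s\|\le r.\tag{A}
\end{equation}
For $p=3$ we also treat the criterion of \cite{LK}:
\begin{equation}\label{eq:B}
\begin{gathered}
\|\nabla f(x)\|\le\epsilon_1,\qquad\nabla^2f(x)\succeq-\epsilon_2I,\\
|\nabla^3f(x)[y]^3|\le\epsilon_3\quad\text{for all unit $y$ with }|\nabla^2f(x)[y]^2|\le\zeta.
\end{gathered}\tag{B}
\end{equation}
In \eqref{eq:B} we set $r=\epsilon_3/L_3$ and take $\zeta=\kappa L_3r^2$ and $\epsilon_2\ge\zeta$, for any fixed $\kappa\in(0,1/100]$.

\paragraph{Normalization.}
Replacing $f_i(x)$ by $f_i(rx)/(L_pr^{p+1})$ makes $L_p=r=1$. The gap, the gradient tolerance and the Lipschitz constants become
\[
K=\frac{\Delta}{L_pr^{p+1}},\qquad\eta=\frac{\epsilon_1}{L_pr^p},\qquad\ell_l=\frac{L_l}{L_pr^{p-l}}.
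\]
We use these units from now on, and define
\begin{equation}\label{eq:N}
\sigma=\ell_{p-1},\qquad b=\min\{n,\sigma^2\},\qquad\N=b+\frac{bK}{1+\eta\sqrt b}.
\end{equation}

\subsection{Sub-sampled surrogate model}

Let $N=\lceil K(4+8\ell_1/\eta^2)\rceil+1$ and $\Lambda=pd\log(1+4p)+\log(3pN)$. For tensors $A_1,\dots,A_n$ of the same order, the \emph{sliced estimate of weight $\nu$} of their mean is
\[
\mathsf S_\nu(A_i)=\frac1m\sum_{t=1}^mg_t\otimes A_{i_t}[g_t],\qquad m=\lceil10^5\Lambda\nu\rceil.
\]
The indices $i_t$ are uniform, the vectors $g_t$ are standard Gaussian, and all are independent. The model at $x$ is $\phi(s)=\sum_{l=1}^pT_l[s]^l/l!$, where $T_l$ estimates $\nabla^lf(x)$. We require the sampling conditions
\begin{equation}\label{eq:cond}
\|T_1-\nabla f(x)\|\le\eta/4,\qquad\|T_l-\nabla^lf(x)\|\le1/10\quad(2\le l\le p).
\end{equation}

\subsection{Algorithm}

Algorithm~\ref{alg} updates $T_p$ only when the gradient is already small. It restarts $T_p$ after traveling a distance $\sqrt b$, and it never evaluates $f$.

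\begin{algorithm}[h]
\caption{Sliced tensor method}\label{alg}
\begin{algorithmic}[1]
\STATE $x\leftarrow0$, $\bar x\leftarrow0$, $\mathrm{dist}\leftarrow\infty$
\FOR{at most $N$ iterations}
\STATE $T_1\leftarrow\mathsf S_{(1+4\ell_0/\eta)^2}(\nabla f_i(x))$
\IF{$\|T_1\|>3\eta/4$}
\STATE $x\leftarrow x-\frac{\eta}{2\ell_1}T_1/\|T_1\|$
\ELSE
\STATE $T_l\leftarrow\mathsf S_{(1+10\ell_{l-1})^2}(\nabla^lf_i(x))$ for $2\le l<p$
\STATE $\mathrm{dist}\leftarrow\mathrm{dist}+\|x-\bar x\|$
\IF{$\mathrm{dist}>\sqrt b$}
\STATE Restart: set $\mathrm{dist}\leftarrow0$, and $T_p\leftarrow\nabla^pf(x)$ if $n\le\sigma^2$, otherwise $T_p\leftarrow\mathsf S_{\sigma^2}(\nabla^pf_i(x))$
\ELSE
\STATE $T_p\leftarrow T_p+\mathsf S_{\sqrt b\|x-\bar x\|}(\nabla^pf_i(x)-\nabla^pf_i(\bar x))$
\ENDIF
\STATE $\bar x\leftarrow x$ and $s\leftarrow\arg\min_{\|s\|\le1}\phi(s)$
\STATE If $\phi(s)\le-1/2$, set $x\leftarrow x+s$. Otherwise return $x$.
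\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Fulfilling the sampling conditions}

\subsection{One slice per sample suffices}

\begin{theorem}[Sliced tensor Hoeffding inequality]\label{th:slice}
Let $A_t\in(\R^d)^{\otimes k}$ and $g_t\in\R^d$ be adapted to a filtration $(\mathcal F_t)$, with $g_t$ standard Gaussian and independent of $(\mathcal F_{t-1},A_t)$. Suppose $\|A_t\|\le c_t\le c$ and $\sum_tc_t^2\le V$, where $c_t$ is $\mathcal F_{t-1}$-measurable and $c,V$ are constants. If $\Lambda\ge kd\log(1+4k)+\log(1/\delta)$, then with probability at least $1-\delta$,
\[
\sup_m\Big\|\sum_{t\le m}\big(g_t\otimes A_t[g_t]-\E[A_t\mid\mathcal F_{t-1}]\big)\Big\|\le12\sqrt{V\Lambda}+8c\Lambda.
\]
\end{theorem}
\begin{proof}
Fix unit vectors $v_1,\dots,v_k$ and let $Z_t=\langle g_t,v_1\rangle A_t[g_t,v_2,\dots,v_k]$. Write $\E_{t-1}$ for expectation given $\mathcal F_{t-1}$. Then $\E_{t-1}Z_t=\E_{t-1}A_t[v_1,\dots,v_k]$. Given $A_t$, the two factors of $Z_t$ are Gaussian with variances at most $1$ and $c_t^2$. By Cauchy--Schwarz, $\E_{t-1}|Z_t|^j\le(2j-1)!!\,c_t^j\le j!(2c_t)^j$. Summing the exponential series gives
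\[
\E_{t-1}e^{\lambda Z_t}\le\exp(\lambda\E_{t-1}Z_t+8\lambda^2c_t^2)\qquad\text{for }0\le\lambda\le1/(4c).
\]
By Ville's inequality, all partial sums of $Z_t-\E_{t-1}Z_t$ are at most $8\lambda V+\Lambda/\lambda$, except with probability $e^{-\Lambda}$. For $\lambda=\min\{\sqrt{\Lambda/(8V)},1/(4c)\}$ this is at most $6\sqrt{V\Lambda}+4c\Lambda$.

The sphere has a $\frac1{2k}$-net of size $(1+4k)^d$. The spectral norm is at most twice the maximum over $k$-tuples from this net, so a union bound finishes the proof.
\end{proof}

Thus the mean of tensors of norm $\sqrt B$ can be estimated to constant accuracy from $O(Bd^k)$ numbers. We now show that no adaptive scheme does better, even if it only has to find one good direction.

\subsection{Fewer measurements do not suffice}

For $u=(u_1,\dots,u_k)\in(S^{d-1})^k$ write $\theta(u)=u_1\otimes\dots\otimes u_k$. We use $\pi$ for the uniform measure on a sphere or a product of spheres, and abbreviate $\KL(\mu)=\KL(\mu\|\pi)$.

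\begin{theorem}[A spike shared by $B$ tensors]\label{th:spike}
For $k\ge3$, $\lambda\ge1$ and $\alpha\in(0,1)$ there is $c>0$ such that the following holds whenever $d\ge1/c$ and $\log B\le cd$. Let $u\sim\pi$, let $W_1,\dots,W_B$ have independent standard Gaussian entries, and put
\begin{equation}\label{eq:Y}
Y_i=\theta(u)+\frac{\sqrt B}{\lambda\sqrt d}\,W_i.
\end{equation}
Suppose an algorithm makes $m\le cBd^k$ adaptive measurements $\langle A,Y_i\rangle$, choosing $A$ and $i$ freely. Suppose it then outputs a list of at most $m+1$ tensors $Q$ with $\|Q\|_F\le1$. Then $\E\max_Q|\langle Q,\theta(u)\rangle|\le\alpha$.
\end{theorem}

\paragraph{Auxiliary results.}
We use four standard facts.
\begin{enumerate}
\item[(F1)] $\E_\mu G\le\KL(\mu)+\log\E_\pi e^G$ (Donsker--Varadhan).
\item[(F2)] For $d\ge4$, any $u\sim\mu$ on $(S^{d-1})^k$ can be coupled with $g\sim\pi$ so that $\E\sum_j\|u_j-g_j\|^2\le4\KL(\mu)/d$. This is Talagrand's transport inequality under Ricci curvature $d-2$ \cite{OV}.
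\item[(F3)] For $g$ uniform on $S^{d-1}$, we have $\operatorname{Var}(g^\top Ag)\le2\|A\|_F^2/d^2$ and $P(|\langle g,v\rangle|\ge1)\le2e^{-d/(2\|v\|^2)}$.
\item[(F4)] A standard Gaussian tensor has $\|W\|\le C_k\sqrt d$ with probability at least $1-e^{-d}$ \cite{TS}.
\end{enumerate}

\paragraph{Proof idea.}
We switch the signal off once the measurements have overlap $s$ with it. The answers then carry information $O(s^2d)$ about $u$. Because $k\ge3$, they carry only $O(s^4d)$ about any single factor $u_j$. To first order, the overlap is controlled by the single factors. It is therefore $O(s^2)$, and the switch is rarely used.

\begin{lemma}\label{le:mean}
Let $k\ge2$ and $\|Q\|_F\le1$. Then $\E_\pi\exp(\frac d2\langle Q,\theta\rangle)\le e$. Consequently $\|\E_\mu\theta\|_F\le2(\KL(\mu)+1)/d$ for every $\mu$.
\end{lemma}
\begin{proof}
Given $u_3,\dots,u_k$, we have $\langle Q,\theta\rangle=u_1^\top Au_2$ with $\|A\|_F\le1$. Its odd moments vanish. Replacing $u_1,u_2$ by $N(0,I/d)$ vectors can only increase its even moments. If $a_i$ are the singular values of $A$, the Gaussian expectation is $\prod_i(1-a_i^2/4)^{-1/2}\le2/\sqrt3$. The second claim follows from (F1).
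\end{proof}

\begin{lemma}\label{le:geo}
Let $d\ge4$, and let $P$ be an operator on $(\R^d)^{\otimes k}$ with $0\preceq P\preceq I$ and $\tr P\le\gamma d^k$. If $\mu$ has marginals $\mu_1,\dots,\mu_k$, then
\[
\E_\mu\|P^{1/2}\theta\|_F\le C_k\Big(\sqrt\gamma+\frac{\KL(\mu)}d+\sum_j\sqrt{\frac{\KL(\mu_j)}d}\Big).
\]
\end{lemma}
\begin{proof}
Couple $u$ and $g$ by (F2), and put $h_j=u_j-g_j$. Let $M_j=M_j(g)$ be the symmetric matrix with
\[
v^\top M_jv=\|P^{1/2}(g_1\otimes\dots\otimes v\otimes\dots\otimes g_k)\|_F^2,\qquad v\text{ in slot }j.
\]
Expand $\theta(u)-\theta(g)=\sum_jg_1\otimes\dots\otimes g_{j-1}\otimes h_j\otimes u_{j+1}\otimes\dots\otimes u_k$. Replacing the remaining $u_l$ by $g_l$ changes term $j$ by at most $\|h_j\|\sum_{l>j}\|h_l\|$. Hence
\begin{equation}\label{eq:exp}
\|P^{1/2}\theta(u)\|_F\le\|P^{1/2}\theta(g)\|_F+\sum_j(h_j^\top M_jh_j)^{1/2}+k\sum_j\|h_j\|^2.
\end{equation}
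The first term has mean at most $\sqrt\gamma$, and the last at most $4k\KL(\mu)/d$.

Let $\bar M_j=\E M_j$, so that $\bar M_j\preceq I$ and $\tr\bar M_j\le\gamma d$. For $l\ne j$, insert the vectors $g_i$ with $i\ne j,l$ on both sides of $P$. This gives an operator $0\preceq P'\preceq I$ on $\R^d\otimes\R^d$ with $\E\tr P'\le\gamma d^2$. By (F3), the variances over $g_l$ of the entries of $M_j$ sum to at most $2\|P'\|_F^2/d^2\le2\tr P'/d^2$. The Efron--Stein inequality therefore gives $\E\|M_j-\bar M_j\|_F^2\le2k\gamma$. Next,
\[
(h_j^\top M_jh_j)^{1/2}\le\|\bar M_j^{1/2}u_j\|+\|\bar M_j^{1/2}g_j\|+\tfrac12\|M_j-\bar M_j\|_F+\tfrac12\|h_j\|^2.
\]
The map $v\mapsto\|\bar M_j^{1/2}v\|$ is $1$-Lipschitz and has $\pi$-mean at most $\sqrt\gamma$. Applying (F2) to $\mu_j$ alone gives $\E\|\bar M_j^{1/2}u_j\|\le\sqrt\gamma+2\sqrt{\KL(\mu_j)/d}$. Substitute these bounds in \eqref{eq:exp}.
\end{proof}

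\begin{proof}[Proof of Theorem~\ref{th:spike}]
\textbf{Reduction.} We may assume that the algorithm is deterministic and that $m\ge1$. Orthonormalize each query against the earlier queries to the same $Y_i$. A redundant query is replaced by $A=0$ and answered with independent noise. After rescaling, the answer to $A$ is $\lambda\sqrt{d/B}\langle A,\theta\rangle$ plus a fresh standard Gaussian.

Split each answer into $M=m\lceil\lambda^4d^2\rceil$ independent unit-variance observations, each with $M^{-1/2}$ times this mean. Their normalized sum has the law of the original answer. With $T=mM$, the transcript is now
\[
X_t=\lambda\sqrt d\,\langle a_t,\theta\rangle+Z_t,\qquad t=1,\dots,T.
\]
Here the $Z_t$ are independent standard Gaussians, and $a_t=A/\sqrt{BM}$ is a function of $X_{<t}$. Put $P_t=\sum_{t'\le t}a_{t'}a_{t'}^\top$ and $P=P_T$. The operator $P$ is an average of $B$ orthogonal projections. Thus $0\preceq P\preceq I$ and $\tr P\le cd^k$ for every transcript.

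Let $s$ be small in terms of $k,\lambda,\alpha$, and put $\iota=\lambda^2s^2$. Take $c$ so small that $\iota^2d\ge1$ and $\iota d\ge\max\{4,\log(T+1)\}$.

\textbf{Switching off.} Let $\tau$ be the first $t$ with $\langle\theta,P_t\theta\rangle>s^2$, or $T+1$ if there is none. From now on we study the modified experiment
\[
X_t=\xi_t+Z_t,\qquad\xi_t=\lambda\sqrt d\,\langle a_t,\theta\rangle\mathbf 1\{t<\tau\}.
\]
It agrees with the original one when $\tau=T+1$. The drift $\xi_t$ is a function of $(u,X_{<t})$, and $\sum_t\xi_t^2\le\iota d$.

Let $\mathbb Q$ be the law under which $X$ is standard Gaussian and independent of $u$. The density of the modified experiment with respect to $\mathbb Q$ is $\Gamma=\exp\sum_t(\xi_tX_t-\xi_t^2/2)$. Since $\Gamma^2\exp(-\sum_t\xi_t^2)$ is also a density,
\begin{equation}\label{eq:joint}
I(u;X)\le\E\log\Gamma\le\iota d/2,\qquad\E\Gamma=\E_{\mathbb Q}\Gamma^2\le e^{\iota d}.
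\end{equation}

\textbf{The posterior mean given one factor.} Let $\mathcal G=\sigma(u_1,X,\tau)$ and $\bar\theta=\E[\theta\mid\mathcal G]$. On $\{\tau=t\}$, the law of $(u_2,\dots,u_k)$ given $\mathcal G$ has $\pi$-density $\Gamma\mathbf 1\{\tau=t\}/z_t$, where $z_t=z_t(u_1,X)$ is the normalizer. Its divergence from $\pi$ is $H=\E[\log(\Gamma/z_\tau)\mid\mathcal G]$.

We have $\E[1/z_\tau]=\sum_t\mathbb Q(z_t>0)\le T+1$. By Jensen, Cauchy--Schwarz and \eqref{eq:joint},
\[
\E e^{H/2}\le\E\sqrt{\Gamma/z_\tau}\le\sqrt{(T+1)e^{\iota d}}\le e^{\iota d}.
\]
So $P(H>2\iota d+t)\le e^{-t/2}$, and $\|H+1\|_{L^2}\le2\iota d+4\le3\iota d$. Lemma~\ref{le:mean} applies to the $k-1\ge2$ remaining factors, and yields
\begin{equation}\label{eq:bar}
\E\|\bar\theta\|_F^2\le36\iota^2.
\end{equation}

\textbf{Information about one factor.} Given $(u_1,X_{<t})$, the law of $X_t$ is a mixture of the laws $N(\xi_t,1)$. Its KL divergence from $N(0,1)$ is at most its $\chi^2$ divergence, which equals $\E e^{\xi\xi'}-1$ for two conditionally independent copies $\xi,\xi'$ of $\xi_t$. Now $|\xi\xi'|\le\lambda^2d/M\le1$, and $e^x\le1+x+x^2$ on $[-1,1]$. The chain rule gives
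\[
I(u_1;X)\le\sum_t\E\big(\E[\xi_t\mid u_1,X_{<t}]\big)^2+T\Big(\frac{\lambda^2d}M\Big)^2\le\sum_t\E\big(\E[\xi_t\mid\mathcal G]\big)^2+1.
\]
Both $a_t$ and $\tau$ are $\mathcal G$-measurable, so the last sum is at most $\lambda^2d\,\E\langle\bar\theta,P\bar\theta\rangle$. By $P\preceq I$ and \eqref{eq:bar}, we get $I(u_1;X)\le37\lambda^2\iota^2d$. The same bound holds for every $u_j$.

\textbf{Conclusion.} Apply Lemma~\ref{le:geo} to the law of $u$ given $X$, and average over $X$. This gives
\[
P(\tau\le T)\le\frac{\E\|P^{1/2}\theta\|_F}s\le C_k'\,\frac{\sqrt c+\lambda\iota}s=C_k'\Big(\frac{\sqrt c}s+\lambda^3s\Big).
\]
In the modified experiment, (F1), Lemma~\ref{le:mean} and \eqref{eq:joint} give
\[
\E\max_Q|\langle Q,\theta\rangle|\le\tfrac2d\big(\iota d/2+\log(2e(m+1))\big)\le4\iota.
\]
In the original experiment this expectation is larger by at most $P(\tau\le T)$. Choose $s$ small and then $c$ small.
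\end{proof}

\section{Worst-case complexity analysis}

We first analyze Algorithm~\ref{alg}. We then build an objective on which many independent copies of \eqref{eq:Y} must be solved one after another.

\subsection{Cost of the algorithm}

\begin{lemma}\label{le:upper}
Let $\sigma\ge1$, $\eta\le1/2$ and $0\le q\le p-2$. With probability at least $2/3$, Algorithm~\ref{alg} returns a point satisfying \eqref{eq:A} within $C_pd^{p-q}\N+d^{p-q-1}\Pi$ calls of width $q$. Here $\Pi$ is a polynomial in $K,1/\eta,\ell_0,\dots,\ell_{p-1}$.
\end{lemma}
\begin{proof}
\textbf{Accuracy.} Theorem~\ref{th:slice}, with $\delta=1/(3pN)$, gives \eqref{eq:cond} for each fresh estimate of order $l<p$.

For $T_p$, apply it once to all the slices drawn from one restart up to the next. Every slice has $c_t\le10^{-5}/\Lambda$. The restart contributes at most $10^{-5}/\Lambda$ to $\sum_tc_t^2$. An update over a distance $a$ contributes at most $10^{-5}a/(\Lambda\sqrt b)$, and these distances sum to at most $\sqrt b$. The error is thus at most $12\sqrt{2\cdot10^{-5}}+8\cdot10^{-5}<1/10$.

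There are at most $pN$ applications, so \eqref{eq:cond} holds throughout with probability at least $2/3$. We work on this event.

\textbf{Progress.} A gradient step has length $t=\eta/(2\ell_1)$ and initial slope at most $-\eta/2$. It lowers $f$ by at least $\eta t/4$. On the unit ball,
\[
|f(x+s)-f(x)-\phi(s)|\le\frac\eta4+\frac{e-2}{10}+\frac1{24}\le\frac14.
\]
So a model step lowers $f$ by at least $1/4$, and a returned point satisfies \eqref{eq:A}. It follows that the algorithm returns within $N$ iterations and builds at most $4K+1$ models. Every step lowers $f$ by at least $\eta/4$ times its length, so the whole path has length at most $4K/\eta$.

\textbf{Cost.} There are at most $1+4K\min\{1,1/(\eta\sqrt b)\}$ restarts. Each uses $O(\Lambda b)$ slices, since an exact restart takes $nd$ coordinate slices. Each other update covers a distance at most $\sqrt b$, so these updates use $O(K+\Lambda K\min\{b,\sqrt b/\eta\})$ slices in total. Hence $T_p$ needs $O(\Lambda\N)$ slices, at $d^{p-1-q}$ calls each.

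The lower orders need a polynomial multiple of $\Lambda$ slices, at no more than $d^{p-2-q}$ calls each. Finally, $\Lambda=O(d+\log N)$.
\end{proof}

\subsection{Auxiliary lemmas for the lower bound}

\paragraph{The hard instance.}
Let $\delta>0$ be small in terms of $p$ and $\kappa$. In this subsection, $C$ and $O(\cdot)$ depend only on $p$. Assume that $K$, $\sigma$ and $1/\eta$ are at least $\delta^{-3}$, and set
\[
B=\max\{1,\lfloor\delta^6b\rfloor\},\quad R=\frac{\sqrt B}{\delta^2},\quad\beta=\frac{\max\{\eta,1/R\}}\delta,\quad J=1+\Big\lfloor\frac{\delta K}{\beta R}\Big\rfloor,\quad D=\frac{R\sqrt J}{\delta^2}.
\]
These choices give
\begin{equation}\label{eq:par}
R\le\delta\sigma,\qquad\beta\le\delta,\qquad\max\{\eta,1/R\}=\delta\beta,\qquad J\le2\delta^2K.
\end{equation}
Moreover $BJ\asymp\N$, with constants that depend on $\delta$.

The instance has $J$ stages. Finding the spike of one stage reveals a ramp of length $R$ and slope $\beta$, which leads to the next. The ramp is long enough for every component to change its noisy tensor smoothly, and steep enough to contain no critical point.

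Let $d_0=\lfloor d/(p+1)\rfloor$. Write $x=(z,w)$, with $w=(w_1,\dots,w_p)\in(\R^{d_0})^p$ and $z\in\R^{d-pd_0}$. For a tensor $Y$ we abbreviate $Y(w)=Y[w_1,\dots,w_p]$. Draw the following independently:
\begin{itemize}
\item for each $j\le J$, a copy $(\theta_j,Y_{j,1},\dots,Y_{j,B})$ of \eqref{eq:Y} with order $p$, dimension $d_0$ and $\lambda=\delta^{-2}$;
\item uniformly random orthonormal vectors $v_1,\dots,v_{J-1}$ in the $z$-space. We put $v_J=0$.
\end{itemize}
Fix smooth scalar functions as follows, with derivatives of orders $1$ to $p+1$ bounded by $C$:
\begin{itemize}
\item $\nu$ takes values in $[0,1]$, equals $1$ on $(-\infty,1/5]$ and vanishes on $[2/5,\infty)$;
\item $\varphi$ is bounded and non-decreasing, with $\varphi(a)=a$ on $[-2,2]$;
\item $\psi$ vanishes on $[-1,1]$ and has $0\le\psi'\le1$, with $\psi'=1$ on $(-\infty,-2]\cup[2,R]$ and $\psi'=0$ on $[R+1,\infty)$;
\item $\omega(t)=t^{p+1}/(p+1)$ on $[0,1]$, $\omega'\ge1$ on $[1,\infty)$, and $\omega$ is affine on $[2,\infty)$.
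\end{itemize}
The map $\varrho(z)=\nu(\|z\|^2/(10D^2))z$ is the identity near the ball of radius $D$, and $\|\varrho\|\le2D$. With $t_0=(3p)^{-p(p+1)}/(2p)$, define
\begin{gather*}
a_j=\langle v_j,\varrho(z)\rangle,\qquad S_j=\sum_{j'<j}\nu(a_{j'}/R)+1-\nu(a_j/R),\qquad\chi_j=\nu(S_j),\\
\Psi_j(w)=\nu\big(\|w\|^2/(20p^2)\big)\,\big(1-\nu(\theta_j(w)/t_0)\big).
\end{gather*}
For $i=1,\dots,B$, let
\begin{equation}\label{eq:F}
\begin{split}
F_i(z,w)={}&R^{p+1}\omega\Big(\frac{\|w\|}R\Big)+\frac{\delta\beta D^2}R\,\omega\Big(\frac{\|z\|}D\Big)-\beta\sum_j\psi(a_j)\\
&-\sum_j\chi_j\Big[\nu\Big(\frac{\|w\|^2}{R^2}\Big)Y_{j,i}(w)+\beta\Psi_j(w)\varphi(a_j)\Big].
\end{split}
\end{equation}
We call the first two terms the \emph{walls}. Repeat $F_1,\dots,F_B$ cyclically to obtain $n$ components. Let $F$ and $\bar Y_j$ be the resulting averages, in which each index has weight at most $2/B$. By (F4), the event
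\[
\mathcal E=\big\{\|Y_{j,i}\|\le2\sqrt B\ \text{ and }\ \|\bar Y_j-\theta_j\|\le\delta\ \text{ for all }i,j\big\}
\]
has probability at least $1-J(B+1)e^{-d_0}$.

\begin{lemma}\label{le:smooth}
On $\mathcal E$, we have $F(0)-\inf F\le2\delta K+C$, $\|\nabla F_i\|\le C(R^p+\sqrt J)$, and $\|\nabla^lF_i\|\le CR^{p+1-l}$ for $2\le l\le p+1$. For $l=p+1$ this refers to the Lipschitz constant of $\nabla^pF_i$.
\end{lemma}
\begin{proof}
We have $F(0)=0$. For $j\ne j'$ we have $S_j+S_{j'}\ge1$, so the $\chi_j$ have disjoint supports. The last sum in \eqref{eq:F}, averaged over the components, is therefore at most $2\|w\|^p\mathbf 1\{\|w\|\le R\}+C$. The first wall dominates this up to an additive constant. Also $\beta\sum_j\psi(a_j)\le\beta(R+1)(J-1)\le2\delta K$. This bounds the gap.

For the derivatives, first take $\varrho$ to be the identity. For $l\ge2$, a tensor $\sum_jc_jv_j^{\otimes l}$ has norm at most $\max_j|c_j|$. So the $\psi$-term has gradient at most $\beta\sqrt J$ and higher derivatives at most $C\beta$. Likewise $\|\nabla^lS_j\|\le CR^{-l}$ for $l\ge2$.

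Since $\nu$ and $1-\nu$ are non-negative with bounded second derivative, $\nu'^2\le C\min\{\nu,1-\nu\}$. Hence $\|\nabla S_j\|^2\le CS_j/R^2$. As $S_j\le1$ on the support of $\chi_j$, we get $\|\nabla^l\chi_j\|\le CR^{-l}$. By the product rule and $2\sqrt B\le R$, the last sum has $l$-th derivative at most $CR^{p+1-l}$.

We have $\|\nabla^l\varrho\|\le CD^{1-l}$. Composing a function $G$ with $\varrho$ thus gives an $l$-th derivative at most $C\sum_{1\le l'\le l}\|\nabla^{l'}G\|D^{l'-l}$. Since $D\ge\max\{R,\sqrt J\}$, the claimed bounds are preserved.

The walls have $l$-th derivatives at most $CR^{p+1-l}$ and $C\delta\beta D^{2-l}/R$, and $\delta\beta D/R\le\sqrt J$. These constants do not depend on $d$. Indeed, the norm of a symmetric tensor is attained on the diagonal, and a radial function along a line involves only two dimensions.
\end{proof}

\begin{lemma}\label{le:land}
On $\mathcal E$, every $x$ with $\|\nabla F(x)\|\le\eta$ satisfies one of the following.
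\begin{enumerate}
\item[(i)] $a_j>R$ for all $j<J$, and $\Psi_J(w)=1$.
\item[(ii)] For some unit vector $y$, the function $t\mapsto F(x+ty)-F(x)$ is within $C\delta^{1/p}$ of $\frac{t^{p+1}}{p+1}-p^{-p/2}t^p$ in the norm of $C^p[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Location.} If $\|w\|\ge R$, then $\|\nabla_wF\|\ge R^p$, which is excluded. For $\|w\|<R$, the hypothesis gives $\|w\|^p\le C(\|w\|^{p-1}+1)$. So $\|w\|\le C$, and the averaged brackets in \eqref{eq:F} are bounded by $C$.

The terms other than the walls then have $z$-gradient at most $C\beta\sqrt J$. For $\|z\|\ge D$ the second wall has gradient at least $\beta\sqrt J/\delta$. Therefore $\|z\|<D$, and $\varrho$ is the identity near $z$.

\textbf{The active stage.} Let $j<J$ satisfy $a_j\le R$. The derivative of the second wall along $v_j$ is $(\delta\beta/R)(\|z\|/D)^{p-1}a_j\le\delta\beta$. The derivatives of the gates contribute at most $C/R\le C\delta\beta$. Since $\eta\le\delta\beta$, it follows that
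\begin{equation}\label{eq:force}
\psi'(a_j)+\chi_j\Psi_j(w)\varphi'(a_j)\le C\delta<1.
\end{equation}
So each $a_j$ either exceeds $R$ or lies in $(-2,2)$. Let $j$ be the first index of the second kind, which exists because $a_J=0$. Then $\chi_j=1$ near $z$. If $j<J$, then \eqref{eq:force} also gives $\Psi_j(w)<1$.

\textbf{A dichotomy.} Put $U(w)=\|w\|^{p+1}/(p+1)-\theta_j(w)$. For our fixed $z$, on any ball of radius $C$, the function $F(z,\cdot)-U$ has derivatives of orders $1$ to $p$ bounded by $C\delta$. In particular $\|\nabla U(w)\|\le C\delta$.

Suppose first that $w=0$ or $\|\nabla U(w)\|>\|w\|^p/2$. Then $\|w\|\le C\delta^{1/p}$. Write $\theta_j=u_1\otimes\dots\otimes u_p$. Statement (ii) holds with $y=(0,u_1,\dots,u_p)/\sqrt p$, because the derivatives of $U$ up to order $p$ are Lipschitz on bounded sets.

Otherwise $w\ne0$ and $\|\nabla U(w)\|\le\|w\|^p/2$. Since $\langle w,\nabla U\rangle=\|w\|^{p+1}-p\theta_j(w)$, we get $\theta_j(w)\ge\|w\|^{p+1}/(2p)$. As $\theta_j(w)\le\|w\|^p$, this gives $\|w\|\le2p$. Differentiating $\theta_j$ with respect to its smallest factor shows
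\[
\theta_j(w)^{(p-1)/p}\le\|\nabla\theta_j(w)\|\le\tfrac32\|w\|^p.
\]
Together with the lower bound on $\theta_j(w)$, this yields $\|w\|^{1/p}\ge1/(3p)$, and so $\theta_j(w)\ge t_0$. Thus $\Psi_j(w)=1$. This forces $j=J$, which is (i).
\end{proof}

\begin{lemma}\label{le:chain}
There is $c_1>0$, depending on $p$ and $\delta$, with the following property. If $d\ge c_1^{-1}\N\log\N$, then an algorithm making at most $c_1d^p\N$ scalar queries outputs a point of type (i) with probability at most $1/4$.
\end{lemma}
\begin{proof}
Say that $x$ \emph{hits} $\theta_j$ if $\|w\|\le3p$ and $\theta_j(w)\ge t_0/5$. These points form a closed set that contains the support of $\Psi_j$. Take $c$ from Theorem~\ref{th:spike} with $\alpha=t_0/(50(3p)^p)$, and let $m=\lfloor cBd_0^p\rfloor$. For small $c_1$, that theorem applies and the algorithm makes at most $mJ/2$ queries. We fix its random coins.

Let $F_i^{(j)}$ be \eqref{eq:F} with $v_j,\dots,v_J$ replaced by $0$. It involves only $v_1,\dots,v_{j-1}$, the tensors of the stages before $j$, and $Y_{j,i}$. It is affine in $Y_{j,i}$. If $x$ does not hit $\theta_j$, and $|a_{j'}|<1$ for all $j'\ge j$, then $F_i=F_i^{(j)}$ near $x$.

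\textbf{A simulation.} Start in phase $j=1$. Whenever the algorithm names a point $x$, as a query or as its output, test whether $x$ hits $\theta_j$. If it does, end phase $j$ and test the same point in phase $j+1$. Stop if phase $J$ ends. When a test fails, answer the query using the current $F_i^{(j)}$.

Call the simulation \emph{bad} if some point tested in a phase $j$ has $|a_{j'}|\ge1$ for some $j'\ge j$. The points tested in phase $j$ are determined by the tensors and by $v_1,\dots,v_{j-1}$. Given these, $v_{j'}$ is either zero or uniform on the sphere of a subspace of dimension at least $d_0/2$. By (F3) and $\|\varrho\|\le2D$,
\[
P(\text{bad})\le2J^2(mJ+1)\exp\big(-d_0/(16D^2)\big)\le1/20.
\]
The last step uses $D^2=BJ/\delta^8$ and the assumption on $d$.

If the simulation is not bad, it agrees with the true run until it stops. If in addition it never stops, the output is last tested in some phase $j$, and does not hit $\theta_j$. Then either $j<J$ and $|a_j|<1$, or $\Psi_J(w)=0$. So the output is not of type (i). It remains to bound the probability that all phases end.

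\textbf{Phases are long.} Call a phase \emph{short} if it ends after at most $m$ answers. Condition on all the vectors $v_{j'}$ and on the stages before $j$. If phase $j$ is reached, continue it for up to $m$ answers without performing any tests. This is an algorithm that makes at most $m$ linear measurements of $Y_{j,1},\dots,Y_{j,B}$.

Let its list consist of the normalized tensors $w_1\otimes\dots\otimes w_p$ of the first $m+1$ points it names. If the phase is short, one of them has inner product at least $t_0/(5(3p)^p)=10\alpha$ with $\theta_j$. By Theorem~\ref{th:spike}, this has probability at most $1/10$.

If all phases end within $mJ/2$ answers, at least half of them are short. By Markov's inequality this has probability at most $1/5$. Adding $P(\text{bad})$ gives $1/4$.
\end{proof}

\subsection{Main result}

\begin{theorem}[Optimal complexity]\label{th:main}
Let $p\ge3$ and $0\le q\le p-2$. Consider criterion \eqref{eq:A}, or criterion \eqref{eq:B} when $p=3$, under Assumption~\ref{as}. There is $C_0=C_0(p,\kappa)$ such that the following holds when $K,\sigma,1/\eta\ge C_0$.
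\begin{enumerate}
\item[(a)] The criterion can be met with probability at least $2/3$ using
\[
C_0\,d^{p-q}\Big(b+\frac{bK}{1+\eta\sqrt b}\Big)+d^{p-q-1}\Pi
\]
calls of width $q$, where $\Pi$ is a polynomial in $K,1/\eta,\ell_0,\dots,\ell_{p-1}$.
\item[(b)] Suppose that $\ell_l\ge\sigma^{p-l}$ for all $l<p$, that $\ell_0\ge\sqrt K$, and that $d\ge C_0\N\log\N$. Then every algorithm that meets the criterion with probability at least $1/3$ on all instances needs, in the worst case, at least
\[
C_0^{-1}d^{p-q}\Big(b+\frac{bK}{1+\eta\sqrt b}\Big)
\]
calls of width $q$. The same bound with $q=0$ holds for scalar queries.
\end{enumerate}
If moreover $d\ge\Pi$, the complexity is $\Theta(d^{p-q}\N)$.
\end{theorem}
\begin{proof}
(a) For \eqref{eq:A} this is Lemma~\ref{le:upper}. For \eqref{eq:B}, our units give $\epsilon_3=1$ and $\zeta=\kappa$. Solve \eqref{eq:A} with radius $\rho=\sqrt\kappa/2$, which changes $\N$ by a factor depending only on $\kappa$. For a unit vector $y$ write $c_l=\nabla^lf(x)[y]^l$. Taylor's formula gives
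\[
\pm\big(c_1\rho+c_3\rho^3/6\big)+c_2\rho^2/2\ge-\tfrac{25}{24}\rho^4.
\]
Averaging the two signs gives $c_2\ge-\frac{25}{12}\rho^2\ge-\kappa$. If $c_2\le\kappa$, we also get
\[
|c_3|\le\frac{6\eta}{\rho^2}+\frac{3\kappa}\rho+\frac{25\rho}4=\frac{24\eta}\kappa+\frac{73}8\sqrt\kappa.
\]
This is at most $1$ when $\eta\le\kappa/300$.

(b) Let $\bar L\ge1$ be the bound on the Lipschitz constant of $\nabla^pF_i$ from Lemma~\ref{le:smooth}. It depends only on $p$. Put
\[
h=\frac{p^{-p/2}}{2\bar L},\qquad f_i(x)=\frac{F_i(hx)}{\bar Lh^{p+1}}.
\]
On $\mathcal E$, the tensor $\nabla^pf_i$ is $1$-Lipschitz. By Lemma~\ref{le:smooth} and \eqref{eq:par}, the gap of $f$ is $O(\delta K)$, and $\nabla^lf_i$ is $O(\delta\ell_l)$-Lipschitz for $l<p$. So Assumption~\ref{as} holds for small $\delta$.

If $x$ satisfies either criterion, then $\|\nabla F(hx)\|\le\eta$, and Lemma~\ref{le:land} applies to $hx$. In case (ii),
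\[
f(x+y)-f(x)=\frac1{\bar L(p+1)}-2+O(\delta^{1/p})<-1,
\]
which violates \eqref{eq:A}. For $p=3$, case (ii) also gives $|\nabla^2f(x)[y]^2|=O(\delta^{1/3})\le\kappa$ and $\nabla^3f(x)[y]^3=-12+O(\delta^{1/3})$, which violates \eqref{eq:B}. Hence $hx$ is of type (i).

By Lemma~\ref{le:chain}, an algorithm limited to $c_1d^p\N$ scalar queries outputs such a point with probability at most $1/4$. Since $P(\mathcal E)\ge9/10$, its success probability is below $1/3$ on some instance in $\mathcal E$.
\end{proof}

\paragraph{The hypotheses.}
The conditions $\ell_l\ge\sigma^{p-l}$ say that $L_l/L_p\ge(L_{p-1}/L_p)^{p-l}$. They do not involve the tolerances, and they hold when all $L_l$ are equal. The conditions on $K$, $\sigma$ and $\ell_0/\sqrt K$ hold for all small $r$.

For $p=3$ and $L_0=\dots=L_3=\Delta=1$, we have $K=\epsilon_3^{-4}$, $\sigma=\epsilon_3^{-1}$ and $\eta=\epsilon_1\epsilon_3^{-3}$. Taking $q=1$ gives the formula in the abstract.

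\paragraph{Gradients or values alone.}
A call of width $1$ can be approximated arbitrarily well by a finite difference of $O(1)$ component gradients, and a call of width $0$ by $O(1)$ component values. The error bounds in Lemma~\ref{le:upper} leave room for this. So, in the range where Theorem~\ref{th:main} is tight, $\Theta(d^{p-1}\N)$ is also the gradient complexity and $\Theta(d^p\N)$ is the derivative-free complexity. Tensor-vector products bring no worst-case gain over gradients.

\paragraph{Limitations.}
The two bounds match only when $d$ is at least polynomial in the inverse tolerances, and we have not optimized $\Pi$. We count oracle calls, and we give no efficient procedure for minimizing the model.

\section{Conclusion}

We have determined the cost of high-order criticality for finite sums in high dimension. Reading one random slice per sample removes the dimension from the effective batch size, and recursive updates save up to a further factor $\sqrt b$. No adaptive strategy saves more than a constant beyond this. Two regimes remain open: moderate dimension, where the lower derivatives dominate the cost, and curvature tolerances $\epsilon_2\ll\epsilon_3^2/L_3$.

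\end{document}
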